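\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\KLinf}{\operatorname{KL_{inf}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Robbins meets Wilks while Betting on Unbounded Vectors:\\ Optimal Distribution-Free $\ln\ln n$ Thresholds for $\KLinf$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
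Consider testing $d$ moment constraints on iid data with the nonparametric log-likelihood ratio $n\KLinf$. This statistic drives asymptotically optimal bandit algorithms for bounded and heavy-tailed rewards. The standard anytime threshold for it is $\ln(1/\alpha)+O(d\ln n)$, and comes from the regret of Cover's universal portfolio. We determine the optimal threshold. For every distribution and every nondecreasing boundary $\beta\ge1$, the probability of ever crossing $\beta$ is at most
\[
C_d\sum\nolimits_{j\ge0}\min\{\beta(2^j),2^j\}^{d/2}e^{-\beta(2^j)},
\]
where $C_d$ depends only on $d$. For slowly growing boundaries, a fair die attains this bound up to the constant. Thus the integral test for $d$-dimensional Brownian motion holds in finite samples, without boundedness or finite variance. We also give a fully explicit threshold in which $d$ and $\ln\ln n$ appear additively. The proofs use a Robbins-type mixture adapted to the unknown distribution, which enters only the analysis. As consequences, we obtain $\ln\ln t$ stopping rules for heavy-tailed best-arm identification, and the exact small-gap constant for sequentially testing a bounded vector mean. For martingale data, a threshold of order $\ln n$ is necessary already when $d=2$.
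\end{abstract}

\section{Introduction}\label{sec:intro}
Many sequential learning algorithms must decide when the data have ruled out a hypothesis. Suppose that the hypothesis specifies finitely many expectations. For example, an arm of a bandit may be claimed to have mean at most $m$, when its rewards are known only to satisfy $\E|Z|^{1+\epsilon}\le B$. The natural evidence against the claim is $n\KLinf$: the sample size times the smallest relative entropy from the empirical distribution to a distribution satisfying the claim. The asymptotically optimal algorithms of \citet{ajg2020}, \citet{ajk2021,akj2021} and \citet{jourdan2022} compare such statistics with a threshold. The threshold must hold at all sample sizes simultaneously, and it cannot depend on the unknown distribution.

By duality, $n\KLinf$ is the log-wealth of the best constant bet in hindsight, in a game with one betting coordinate per constraint. Thresholds therefore follow from regret bounds. With $d$ constraints, a uniform mixture in the style of \citet{cover1991} gives $\ln(1/\alpha)+d\ln(n+1)+1$ at level $\alpha$. Classical asymptotics suggest that this is far too large. Under regularity conditions, twice the statistic has a $\chi^2_d$ limit \citep{wilks1938,owen2001}, and one expects fluctuations of order $\ln\ln n$. But these conditions fail for heavy-tailed data, and the limits are not uniform over distributions. \citet{ram2026}, who prove an asymptotic law of the iterated logarithm (LIL) for $\KLinf$, point out that the available finite-sample bounds are limited in generality and of unclear optimality. We address the resulting question: \emph{which anytime thresholds are valid for all distributions?}

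Our starting point is an idea of \citet{cmr2026}. For bounded scalar data, they use a prior that is heavy near zero at every scale, in the manner of \citet{robbins1970}. The mixture pays $\ln n$ regret on the worst paths but only $\ln\ln n$ on typical paths, and typical paths are all that a threshold needs. In two or more dimensions, no prior has this path-wise property (Proposition~\ref{prop:dependent}). However, a prior that serves only to prove a threshold may depend on the true distribution. We let the Hellinger distance from that distribution define what ``near zero'' means. Convexity then controls the geometry so well that the distribution disappears from the final bound.

\paragraph{Setup.} A \emph{game of dimension $d$} consists of iid random vectors $X,X_1,X_2,\dots$ in $\R^d$ and a convex set of bets $\Lambda\subseteq\R^d$ containing $0$, such that for every $\lambda\in\Lambda$,
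\begin{equation}\label{eq:game}
1+\ip{\lambda}{X}\ge0\ \text{ almost surely},\qquad \E\ip{\lambda}{X}\le0 .
\end{equation}
Nothing else is assumed. The wealth of a constant bet and the best log-wealth in hindsight are
\[
W_n(\lambda):=\prod_{i=1}^n\bigl(1+\ip{\lambda}{X_i}\bigr),\qquad \ell_n:=\sup_{\lambda\in\Lambda}\ln W_n(\lambda)\ge0 .
\]
A boundary $\beta$ is a \emph{valid threshold at level $\alpha$} if $\PP(\exists n:\ell_n\ge\beta(n))\le\alpha$ in every game of dimension $d$. We write
\[
L(n):=\ln\log_2(16n)+2\ln\ln\log_2(16n)=(1+o(1))\ln\ln n .
\]
The function $L$ is increasing and concave on $[1,\infty)$, and $\sum_{j\ge0}e^{-L(2^j)}\le1/\ln3<1$. The symbols $c_d,C_d$ denote positive constants that depend only on $d$ and may change between occurrences.

\paragraph{Contributions and roadmap.}
\begin{enumerate}
\item \textbf{An explicit threshold.} Theorem~\ref{th:explicit} shows that, for each $s\in(0,1)$, with probability at least $1-\alpha$,
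\[
(1-s)\ell_n\le\ln(5/\alpha)+L(n)+d\ln(8/s)\qquad\text{for all }n .
\]
\item \textbf{The optimal threshold.} Theorem~\ref{th:sharp}, our main result, determines the worst-case crossing probability of every slowly growing boundary, up to a factor depending only on $d$. It rests on a geometric fact: every convex $d$-dimensional statistical model has Hellinger covering numbers of Euclidean order, at all scales and up to its boundary (Lemma~\ref{lem:packing}).
\item \textbf{Consequences for sequential decisions.} Section~\ref{sec:consequences} gives an e-process with iterated-logarithmic regret in every dimension, and a stopping rule for best-arm identification. It also determines the first-order expected stopping time for testing a bounded mean as $\KLinf\to0$, a regime left open by \citet{deep2026}.
\item \textbf{The role of independence.} Section~\ref{sec:dependent} shows that the $\ln n$ term is necessary for martingale data. Hence it cannot be removed by any argument that uses only conditional means.
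\end{enumerate}
Table~\ref{tab:summary} in Appendix~\ref{app:table} compares the thresholds.

\section{Preliminaries}\label{sec:prelims}
\subsection{Background}\label{sec:bg}
We use Ville's inequality \citep{ville1939}: a nonnegative supermartingale $(M_n)$ with deterministic $M_0$ satisfies $\PP(\exists n:M_n\ge a)\le M_0/a$ for $a>0$.

\paragraph{A reduction.} In proving upper bounds, we may take $\Lambda$ to be compact with nonempty interior. First project $X$ onto the span of $\Lambda$. This can only lower the dimension, and our bounds are monotone in $d$. By \eqref{eq:game}, the projected vector is integrable, so \eqref{eq:game} extends to the closure of $\Lambda$. Finally, intersect $\Lambda$ with a ball and let its radius tend to infinity.

\paragraph{Hellinger geometry.} Let $\mu$ be the law of $X$, restricted to its support, plus a unit atom at an extra point $\partial$. Put
\[
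p_\lambda(z):=1+\ip{\lambda}{z},\qquad p_\lambda(\partial):=-\E\ip{\lambda}{X}.
\]
Each $p_\lambda$ is a probability density with respect to $\mu$, and is affine in $\lambda$. Define
\[
h(\lambda,\lambda'):=\frac12\int\bigl(\sqrt{p_\lambda}-\sqrt{p_{\lambda'}}\bigr)^2d\mu,\qquad
h(\lambda):=h(\lambda,0)=1-\E\sqrt{1+\ip{\lambda}{X}} .
\]
The function $h$ is continuous, jointly convex and at most $1$, and $\sqrt h$ obeys the triangle inequality. For $r>0$, the set $B_r:=\{\lambda\in\Lambda:h(\lambda)\le r\}$ is compact and convex. Since $h(t\lambda)\le th(\lambda)$ for $t\in[0,1]$, it has positive volume, and
\begin{equation}\label{eq:volume}
\vol(B_{cr})\le c^d\vol(B_r)\qquad\text{for }c\ge1 .
\end{equation}
The distance $h(\lambda)$ controls both tails of the wealth of a single bet.

\begin{lemma}\label{lem:ville}
For $\lambda\in\Lambda$, $N\ge1$ and $y\in\R$,
\begin{align}
\PP\bigl(\exists n\ge N/2:\ W_n(\lambda)\ge e^y\bigr)&\le\min\bigl\{e^{-y},\,e^{-y/2-Nh(\lambda)/2}\bigr\},\label{eq:upper}\\
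\PP\bigl(\exists n\le N:\ W_n(\lambda/2)\le e^{-y}\bigr)&\le e^{-y+2Nh(\lambda)}.\label{eq:lower}
\end{align}
\end{lemma}

\paragraph{KL-inf and its dual.} For a measurable map $g:\mathcal Z\to\R^d$ and $m\in\R^d$, let
\[
\KLinf(Q,m):=\inf\{\KL(Q,P'):\ \E_{P'}g=m\}.
\]
The next lemma is a version of the duality of \citet{honda2010} and \citet{ajg2020}.

\begin{lemma}\label{lem:dual}
\textup{(a)} Suppose that $0$ is interior to $\conv g(\mathcal Z)$, and let $\Lambda=\{\lambda:1+\ip{\lambda}{g}\ge0\text{ on }\mathcal Z\}$. If $g$ is essentially bounded under $Q$, then $\KLinf(Q,0)=\max_{\lambda\in\Lambda}\E_Q\ln(1+\ip{\lambda}{g})$.

\textup{(b)} Let $\hat P_n$ be the empirical distribution of iid samples from $P$, where $\E_P|g|<\infty$. There is a game of dimension at most $d$, driven by the same samples, in which $n\KLinf(\hat P_n,\E_Pg)\le\ell_n$ for all $n$, almost surely.
\end{lemma}

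So every upper bound on $\ell_n$ applies to the empirical $\KLinf$. It also applies to any true hypothesis of the form $\E g\in\mathcal C$, since enlarging the feasible set lowers the infimum. The heavy-tailed example of Section~\ref{sec:intro} has $g(z)=(z,|z|^{1+\epsilon})$ and $d=2$. Both lemmas are proved in Appendix~\ref{app:prelims}.

\subsection{Literature Review}\label{sec:literature}
The regret bound $d\ln(n+1)+1$ is \citet[Lemma F.1]{akj2021}. It underlies the thresholds used for heavy-tailed rewards \citep{ajk2021} and for bounded rewards \citep{jourdan2022}. When $\Lambda$ is a simplex, the coefficient improves to $d/2$ \citep{cover1996}. For bounded scalar data, \citet{orabona2023} obtain iterated-logarithmic bounds for a restricted set of bets, and \citet{cmr2026} extend them to all admissible bets. The LIL of \citet{ram2026} covers unbounded data, but is asymptotic.

More is known in parametric models. \citet{kaufmann2021} give $\ln\ln n$ thresholds for one-parameter exponential families. Boundary crossing in multiparameter exponential families is studied by \citet{lai1988} and \citet{maillard2018}, under regularity conditions and with model-dependent constants. For the multinomial at a fixed sample size, \citet{ragrawal2020} proves a tail bound of the form $(ex/d)^de^{-x}$. Theorem~\ref{th:explicit} extends this form to every game, and to a block of sample sizes. The series in Theorem~\ref{th:sharp} is a discrete form of Kolmogorov's integral test for $d$-dimensional Brownian motion \citep{ito1965}.

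Hellinger localization is standard in the theory of maximum likelihood, as is the device of averaging a density with the true one \citep{vandegeer2000}. In this way \citet{gassiat2013} obtain maximal inequalities of the form $Ce^{-x/C}$ under a bracketing-entropy assumption. A constant in the exponent multiplies $\ln(1/\alpha)$, which would destroy the asymptotic optimality of the algorithms above. We keep the exponent $e^{-x}$ and need no entropy assumption.

Our proofs borrow several other ideas. Shrinking a convex set towards the best bet is due to \citet{blum1999}. The normalized maximum likelihood strategy is due to \citet{shtarkov1987}; \citet{grunwald2019} use distribution-dependent versions of it in risk bounds. Lemma~\ref{lem:packing} uses Aleksandrov's estimate for sections of a convex function \citep{gutierrez2001}. Counting regions through products of primal and dual volumes is familiar from polytope approximation \citep{arya2012}.

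\section{Warm Up: An Explicit Iterated-Logarithmic Threshold}\label{sec:warmup}
Fix an integer $N\ge1$ and a level $x>0$. We first say which paths are typical. Let
\[
G:=\{u\in B_{x/N}:\ W_n(u/2)\ge e^{-3x}\text{ for all }n\le N\},\qquad
\mathcal T:=\{\vol(G)\ge\tfrac12\vol(B_{x/N})\}.
\]
By \eqref{eq:lower}, each $u\in B_{x/N}$ lies outside $G$ with probability at most $e^{-x}$. Fubini's theorem and Markov's inequality give
\begin{equation}\label{eq:typical}
\PP(\mathcal T^c)\le2e^{-x}.
\end{equation}
On $\mathcal T$, one successful bet forces a large set of bets to be nearly as successful. This yields our first bound.

\begin{theorem}\label{th:explicit}
In every game of dimension $d$, for all $N\ge1$ and $x\ge d$,
\begin{equation}\label{eq:explicitblock}
\PP\Bigl(\max_{N/2\le n\le N}\ell_n\ge x\Bigr)\le5\Bigl(\frac{8ex}{d}\Bigr)^de^{-x}.
\end{equation}
Consequently, for each $s\in(0,1)$, the random variable
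\begin{equation}\label{eq:Y}
Y:=\sup_{n\ge1}\bigl\{(1-s)\ell_n-L(n)\bigr\}-d\ln(8/s)-\ln5
\end{equation}
satisfies $\PP(Y>y)\le e^{-y}$ for all $y\ge0$.
\end{theorem}

\begin{proof}
For $d\le x<4d$ the right side of \eqref{eq:explicitblock} exceeds one, so assume $x\ge4d$. Put $\varepsilon=d/(4x)$ and $y=x-d$, and let
\[
A:=\Bigl\{\lambda\in\Lambda:\ \max_{N/2\le n\le N}W_n(\lambda)\ge e^y\Bigr\}.
\]
Suppose that $\ln W_n(\hat\lambda)\ge x$ for some $n\in[N/2,N]$. Since $\ln W_n$ is concave, every $u\in G$ satisfies
\[
\ln W_n\bigl((1-\varepsilon)\hat\lambda+\varepsilon u/2\bigr)\ge(1-\varepsilon)x-3\varepsilon x=y .
\]
On $\mathcal T$, this implies $\vol(A)\ge\frac12(\varepsilon/2)^d\vol(B_{x/N})$. On the other hand, \eqref{eq:upper} and \eqref{eq:volume} give
\begin{align*}
\E\vol(A)&\le e^{-y}\int_\Lambda\min\{1,e^{(y-Nh(\lambda))/2}\}\,d\lambda
=e^{-y}\int_0^\infty e^{-t}\vol(B_{(y+2t)/N})\,dt\\
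&\le e^{-y}\vol(B_{x/N})\int_0^\infty e^{-t}(1+2t/x)^d\,dt\le2e^{-y}\vol(B_{x/N}).
\end{align*}
By Markov's inequality and \eqref{eq:typical}, the probability in \eqref{eq:explicitblock} is at most $4(8x/d)^de^{d-x}+2e^{-x}$. This proves \eqref{eq:explicitblock}.

Since $(esx/d)^d\le e^{sx}$, the same probability is at most $5(8/s)^de^{-(1-s)x}$. This bound holds trivially for $x<d$ as well. Apply it to each block $[2^j,2^{j+1}]$, on which $L(n)\ge L(2^j)$. Summing gives $\PP(Y>y)\le e^{-y}\sum_je^{-L(2^j)}\le e^{-y}$.
\end{proof}

\begin{remark}
The prior implicit in this proof gives weight $e^{-L(2^j)}$ to a Hellinger neighbourhood of $0$ with squared radius about $x2^{-j}$. It is a Robbins prior whose shape follows the distribution of the data. Letting $s\downarrow0$ shows that $\limsup_n\ell_n/\ln\ln n\le1$ almost surely in every game, including those with infinite variance.
\end{remark}

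\section{The Optimal Threshold: A Distribution-Free Integral Test}\label{sec:sharp}
The factor $x^d$ in \eqref{eq:explicitblock} is the square of the correct one. For a nondecreasing boundary $\beta:\mathbb N\to[1,\infty)$, write $\beta_j:=\beta(2^j)$ and
\[
I_d(\beta):=\sum_{j\ge0}\min\{\beta_j,2^j\}^{d/2}e^{-\beta_j}.
\]
Our lower bound uses the \emph{die game}. Here $Z_i$ is uniform on $\{0,\dots,d\}$, and $X_i=e_{Z_i}-\mathbf 1/(d+1)$ lies in the $d$-dimensional space $\{\lambda\in\R^{d+1}:\sum_a\lambda_a=0\}$. The bets are the vectors in this space with all coordinates at least $-1$. In this game, $\ell_n$ is $n$ times the relative entropy from the empirical distribution to the uniform one.

\begin{theorem}\label{th:sharp}
In every game of dimension $d$, for all $N\ge1$ and $x\ge1$,
\begin{equation}\label{eq:sharpblock}
\PP\Bigl(\max_{N/2\le n\le N}\ell_n\ge x\Bigr)\le C_d\min\{x,N\}^{d/2}e^{-x}.
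\end{equation}
Hence every nondecreasing $\beta\ge1$ satisfies
\begin{equation}\label{eq:test}
\PP\bigl(\exists n:\ \ell_n\ge\beta(n)\bigr)\le C_d\,I_d(\beta).
\end{equation}
Conversely, if in addition $\beta(2n)\le\beta(n)+1/4$ for all $n$, then in the die game
\begin{equation}\label{eq:converse}
\PP\bigl(\exists n:\ \ell_n\ge\beta(n)\bigr)\ge c_d\min\{1,I_d(\beta)\}.
\end{equation}
\end{theorem}

The upper bound rests on three lemmas, proved in Appendix~\ref{app:sharp}. The first confines the profitable bets to a small Hellinger ball on typical paths.

\begin{lemma}\label{lem:local}
Let $x\ge d$. With probability at least $1-3e^{-x}$, every $\lambda$ with $W_n(\lambda)\ge1$ for some $n\in[N/2,N]$ belongs to $B_{625x/N}$.
\end{lemma}

The second is the main geometric step. Densities may vanish on the boundary of the model, so the Hellinger distance need not be comparable to any norm.

\begin{lemma}\label{lem:packing}
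Let $D\subseteq\Lambda$ be compact and convex, with $h\le\rho$ on $D\times D$ for some $\rho>0$. Let $\varepsilon\in(0,1]$. Any subset of $D$ whose distinct points satisfy $h(\lambda,\lambda')>\varepsilon^2\rho$ has at most $C_d\varepsilon^{-d}$ elements.
\end{lemma}

The third says that the minimax regret against $D$ is at most $\frac d2\ln(1+N\rho)+C_d$. This is Cover's rate with the horizon $N$ replaced by $N\rho$.

\begin{lemma}\label{lem:shtarkov}
For $D$ and $\rho$ as in Lemma~\ref{lem:packing},
\[
\mathcal S_N(D):=\int\sup_{\lambda\in D}\prod_{i=1}^Np_\lambda(z_i)\,d\mu^{\otimes N}(z)\le C_d(1+N\rho)^{d/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
By enlarging $C_d$, we may assume $x\ge d$. Take $D=B_{625x/N}$. The triangle inequality allows $\rho=\min\{1,2500x/N\}$. For $n\le N$, define
\[
M_n:=\int\sup_{\lambda\in D}\Bigl\{W_n(\lambda)\prod_{i=n+1}^Np_\lambda(z_i)\Bigr\}\,d\mu^{\otimes(N-n)}(z).
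\]
Since $\mu$ is at least as large as the law of $X$, this is a nonnegative supermartingale, with $M_0=\mathcal S_N(D)$. Since each $p_\lambda$ integrates to one, $M_n\ge\sup_{\lambda\in D}W_n(\lambda)$. On the event of Lemma~\ref{lem:local}, we therefore have $M_n\ge e^{\ell_n}$ for all $n\in[N/2,N]$. By Ville's inequality, the probability in \eqref{eq:sharpblock} is at most $(3+\mathcal S_N(D))e^{-x}$. Lemma~\ref{lem:shtarkov} now gives \eqref{eq:sharpblock}.

Summing \eqref{eq:sharpblock} with $N=2^{j+1}$ and $x=\beta_j$ gives \eqref{eq:test}. The converse is proved in Appendix~\ref{app:converse}.
\end{proof}

\begin{remark}\label{rem:threshold}
Let $y_n=\ln(1/\alpha)+L(n)$. For a sufficiently large $C_d$, the boundary
\begin{equation}\label{eq:threshold}
\beta(n)=y_n+\tfrac d2\ln y_n+C_d
\end{equation}
is valid at every level $\alpha\in(0,1)$. Indeed, with additive constant $C$ we have $\beta(n)\le(1+d/2+C)y_n$, so $I_d(\beta)\le(1+d/2+C)^{d/2}e^{-C}\alpha$. More generally, for $\alpha<c_d$ and boundaries as in \eqref{eq:converse}, the condition $I_d(\beta)\le\alpha/C_d$ is sufficient for validity, and $I_d(\beta)\le\alpha/c_d$ is necessary. Up to these constants, no distribution is worse than a fair die.
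\end{remark}

\section{Consequences for Sequential Decisions}\label{sec:consequences}
The proofs for this section are in Appendix~\ref{app:consequences}.

\paragraph{Iterated-logarithmic regret in every dimension.} The supermartingales above depend on the distribution. The following process depends only on the data and the set of bets.

\begin{corollary}\label{cor:eprocess}
For a sufficiently large $C_d$, the process
\[
E_n:=\frac{e^{\ell_n-L(n)}}{C_d\,(1+\ell_n)^{d/2+2}}
\]
satisfies $\E\sup_nE_n\le1$ in every game of dimension $d$. In particular, it is an e-process: its expectation at any stopping time is at most one.
\end{corollary}

Its regret is $\ell_n-\ln E_n=L(n)+(d/2+2)\ln(1+\ell_n)+\ln C_d$ on every path. This is $(1+o(1))\ln\ln n$ whenever $E_n$ stays bounded, and $O(\ln n)$ whenever $\ell_n=O(n)$. So $E_n$ has small regret on typical paths and grows at the rate of the best bet, as does the scalar mixture of \citet{cmr2026}.

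\paragraph{Best-arm identification.} Consider $K\ge2$ arms with distributions in a known class $\mathcal L=\{P:\E_Pg\in\mathcal C\}$. The value $v(P)$ of an arm is any function of $\E_Pg$. Means under the constraint $\E|Z|^{1+\epsilon}\le B$ are the case $d=2$. After each arm has been drawn once, let $N_a$ and $\hat P_a$ be the current count and empirical distribution of arm $a$. The generalized likelihood ratio for preferring $a$ to $b$ is
\[
T_{ab}:=\inf\bigl\{N_a\KL(\hat P_a,P')+N_b\KL(\hat P_b,P''):\ P',P''\in\mathcal L,\ v(P')\le v(P'')\bigr\}.
\]

\begin{corollary}\label{cor:bai}
Fix $s,\delta\in(0,1)$, and let $\gamma>0$ solve $(1+\gamma)e^{-\gamma}=\delta/(K-1)$. Stop and recommend $a$ as soon as
\[
(1-s)T_{ab}>\gamma+L(N_a)+L(N_b)+2d\ln(8/s)+2\ln5\qquad\text{for all }b\ne a .
\]
Under any sampling rule, a suboptimal arm is recommended with probability at most $\delta$.
\end{corollary}

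For small $\delta$, take $s=1/\ln(1/\delta)$. The threshold then keeps the optimal leading term $\ln(1/\delta)$, and it grows with the number of rounds $t$ as $\ln\ln t$ instead of $\ln t$.

\paragraph{Sequential tests at small gaps.} Let $g$ be bounded, with $0$ interior to $\conv g(\mathcal Z)$. A level-$\alpha$ test of $\E g=0$ is a possibly randomized stopping time $\tau$ with $P(\tau<\infty)\le\alpha$ under every null distribution $P$. Write $\Delta_Q=\KLinf(Q,0)$. The rate $\Delta_Q^{-1}\ln\ln\Delta_Q^{-1}$ is due to \citet{farrell1964} for exponential families, and to \citet{agrawal2025} for general nulls. We obtain the constant, uniformly over all alternatives.

\begin{corollary}\label{cor:gap}
For every $\alpha\in(0,1)$, with the infimum taken over level-$\alpha$ tests,
\[
\inf_\tau\ \lim_{\Delta\downarrow0}\ \sup_{Q:\,0<\Delta_Q\le\Delta}\ \frac{\Delta_Q\,\E_Q\tau}{\ln\ln(1/\Delta_Q)}=1-\alpha .
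\]
\end{corollary}

\section{Why Independence Is Needed}\label{sec:dependent}
The scalar results of \citet{cmr2026} need only a conditional-mean assumption. This does not extend to two dimensions. The construction below adapts a phenomenon known in regression with adaptive designs \citep{laiwei1982,lattimore2023}.

\begin{proposition}\label{prop:dependent}
Let $\Lambda$ be the unit disk. For each $N$ there is a martingale difference sequence in $\R^2$, with $|X_i|\le1$, such that $\PP(\max_{n\le N}\ell_n\ge(\ln N)/700)\to1$ as $N\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:consequences}. Every mixture of constant bets is a martingale for these data, so its wealth stays below $1/\alpha$ with probability at least $1-\alpha$. Therefore every prior has regret of order $\ln N$ on some path along which its wealth stays below $1/\alpha$. Our argument avoids this obstruction because, for iid data, the sets $B_r$ are deterministic.

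\section{Conclusions}\label{sec:conclusions}
We determined the distribution-free anytime thresholds for the empirical $\KLinf$ with finitely many moment constraints. They obey the same integral test as Brownian motion, in finite samples and with no assumption beyond integrability of the constraints. The $\ln n$ term in the usual thresholds is the cost of allowing dependent data. For iid rewards it can be replaced by $\ln\ln n$, with a coefficient that does not depend on the dimension.

\paragraph{Limitations and future directions.} We have not optimized $C_d$ in Theorem~\ref{th:sharp}, so Theorem~\ref{th:explicit} is the version to implement. The converse is a worst-case statement over games of dimension $d$, and a particular class of distributions may admit smaller lower-order terms. We do not claim that the lower-order terms in Corollary~\ref{cor:bai} are optimal. It remains open whether Lemma~\ref{lem:packing} holds with $C_d=C^d$ for an absolute constant $C$.

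\section{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\appendix
\section{Proofs from Section~\ref{sec:prelims}}\label{app:prelims}
\begin{proof}[Proof of Lemma~\ref{lem:ville}]
Write $h=h(\lambda)$ and $U=\sqrt{1+\ip{\lambda}{X}}$. Then $\E U^2\le1$ and $\E U=1-h\le e^{-h}$. So $W_n(\lambda)$ and $e^{nh}\sqrt{W_n(\lambda)}$ are nonnegative supermartingales, and Ville's inequality gives \eqref{eq:upper}. Next,
\[
\frac{1}{1+\ip{\lambda/2}{X}}=\frac{2}{1+U^2}=2-U+\frac{U(U-1)^2}{1+U^2}\le2-U+\frac{(U-1)^2}{2}.
\]
The right side has mean at most $1+2h$. Hence $e^{-2nh}/W_n(\lambda/2)$ is a supermartingale, which gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) The set $\Lambda$ is compact because $0$ is interior to $\conv g(\mathcal Z)$. If $\E_{P'}g=0$, then $\E_{P'}(1+\ip{\lambda}{g})=1$, and the variational formula for relative entropy gives $\KL(Q,P')\ge\E_Q\ln(1+\ip{\lambda}{g})$.

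For the reverse inequality, fix $\varepsilon\in(0,1)$ and let $\hat\lambda$ maximize $\E_Q\ln(1+\ip{\lambda}{g})$ over $(1-\varepsilon)\Lambda$. Put
\[
f=1+\ip{\hat\lambda}{g}\ge\varepsilon,\qquad v=\E_Q[g/f],\qquad s=\ip{v}{\hat\lambda}=1-\E_Q[1/f]<1 .
\]
First-order optimality gives $(1-\varepsilon)\ip{v}{\lambda}\le s$ for all $\lambda\in\Lambda$. In particular, $s\ge0$. Let $w=\varepsilon+(1-\varepsilon)s>s$ and $m=-(1-\varepsilon)v/w$. Then $\ip{\lambda}{m}>-1$ for all $\lambda\in\Lambda$. It follows that $m\in\conv g(\mathcal Z)$, since otherwise a separating hyperplane, suitably scaled, would give $\lambda\in\Lambda$ with $\ip{\lambda}{m}=-1$. Choose a distribution $R$ with $\E_Rg=m$. Then $P'=(1-\varepsilon)Q/f+wR$ is a probability distribution with $\E_{P'}g=0$, and
\[
\KL(Q,P')\le\E_Q\ln f-\ln(1-\varepsilon).
\]
Let $\varepsilon\downarrow0$.

(b) Put $\bar g=g-\E_Pg$. Let $V$ be the smallest linear subspace containing $\bar g$ almost surely, and let $\mathcal Z_0=\{z:\bar g(z)\in V\}$. The case $V=\{0\}$ is trivial. Otherwise, $0$ is interior to $\conv\bar g(\mathcal Z_0)$ within $V$. If it were not, some nonzero $\lambda\in V$ would have $\ip{\lambda}{\bar g}\ge0$ almost surely. This variable has mean zero, so it would vanish, contradicting the minimality of $V$. Now apply (a) on $\mathcal Z_0$ with $Q=\hat P_n$. The resulting set of bets and the vector $X=\bar g(Z)$ satisfy \eqref{eq:game}.
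\end{proof}

\section{Proofs from Section~\ref{sec:sharp}}\label{app:sharp}
\subsection{Localization}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $r=x/N$, and recall $G$ and $\mathcal T$ from Section~\ref{sec:warmup}. Let
\[
A:=\Bigl\{\lambda\in B_{625r}:\ h(\lambda)\ge25r,\ \max_{N/2\le n\le N}W_n(\lambda)\ge e^{-3x/2}\Bigr\}.
\]
By \eqref{eq:upper} and \eqref{eq:volume}, $\E\vol(A)\le625^de^{-11x}\vol(B_r)$.

Suppose that the conclusion of the lemma fails at time $n$. Move the offending bet towards $0$. By continuity of $h$ and concavity of $\ln W_n$, we find $\lambda$ with $h(\lambda)=625r$ and $W_n(\lambda)\ge1$. For $u\in G$, put $v=u/2\in B_r$ and $m=(\lambda+v)/2$. Then $m\in B_{625r}$ and $W_n(m)\ge e^{-3x/2}$. For $a,b\ge0$ we have $|\sqrt a-\sqrt b|\le4|\sqrt{(a+b)/2}-\sqrt b|$. Therefore
\[
\sqrt{h(m)}\ge\sqrt{h(m,v)}-\sqrt r\ge\tfrac14\sqrt{h(\lambda,v)}-\sqrt r\ge\tfrac14(25-1)\sqrt r-\sqrt r=5\sqrt r .
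\]
So $m\in A$. On $\mathcal T$, this forces $\vol(A)\ge\frac12\,4^{-d}\vol(B_r)$. By Markov's inequality, that event has probability at most $2\cdot2500^de^{-11x}\le e^{-x}$. Adding \eqref{eq:typical} completes the proof.
\end{proof}

\subsection{The geometry of a convex model}
The next two proofs use the same coordinates. Let $D\subseteq\Lambda$ be compact and convex, with $h\le\rho$ on $D\times D$. Let $k$ be its dimension; we may assume $k\ge1$. By the theorem of \citet{john1948}, there are affine coordinates $v\in\R^k$ in which
\[
\{|v|\le1\}\subseteq D\subseteq\{|v|\le k\}.
\]
Let $q$ be the density at $v=0$. The densities are affine in $v$ and nonnegative on the unit ball. Hence they all vanish where $q$ does, and they have the form $qf_v$, where
\begin{equation}\label{eq:normal}
f_v=1+\ip{v}{\xi},\qquad|\xi|\le1,\qquad\E_q\xi=0,\qquad\E_q|\xi|^2\le12k\rho .
\end{equation}
To see the last bound, let $v$ be a unit vector. Then $0\le f_v\le2$, so $\E_q\ip{v}{\xi}^2\le6\,\E_q(\sqrt{f_v}-1)^2\le12\rho$.

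\begin{proof}[Proof of Lemma~\ref{lem:packing}]
We attach to each point a private region and a private set of slopes, whose volumes cannot both be small.

\textbf{Step 1 (A convex potential).} Let $\gamma(v)=\inf\{a>0:v\in aD\}$, which is convex and $1$-Lipschitz. Let $t(v)=1-\gamma(v)$. Then $f_v\ge t(v)$ on $D$, because $v$ is a convex combination of $0$, with weight $t(v)$, and a point of $D$.

Put $\eta=\varepsilon^2/64$, and multiply each of the given points by $1-\eta$. By convexity of $h$, this moves a point by at most $\sqrt{\eta\rho}$ in the distance $\sqrt h$. The new points $v_j$ therefore satisfy
\begin{equation}\label{eq:separated}
t_j:=t(v_j)\ge\eta,\qquad\sqrt{h(v_i,v_j)}>6\sqrt{\eta\rho}\quad(i\ne j).
\end{equation}
On the interior of $D$, define the convex function
\[
\Phi(v):=\rho^{-1}\E_q[f_v\ln f_v]-\eta\ln t(v).
\]
Its subgradients at $v$ are the vectors $\rho^{-1}\E_q[\xi\ln f_v]+\eta\zeta/t(v)$, where $\zeta\in\partial\gamma(v)$. Treating $f_v\ge1/2$ and $f_v<1/2$ separately shows that $|\ln f_v|\le2(1+\ln(1/t(v)))|f_v-1|$. Also $|f_v-1|\le k|\xi|$. By \eqref{eq:normal}, every subgradient $a$ at $v$ satisfies
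\begin{equation}\label{eq:slope}
|a|\le24k^2\bigl(1+\ln(1/t(v))\bigr)+\eta/t(v).
\end{equation}

\textbf{Step 2 (Disjoint regions).} Choose $a_j\in\partial\Phi(v_j)$, and let
\[
\Psi_j(v):=\Phi(v)-\Phi(v_j)-\ip{a_j}{v-v_j},\qquad S_j:=\{v\in\operatorname{int}D:\Psi_j(v)\le\eta\}.
\]
The first term of $\Phi$ contributes $\rho^{-1}\KL(qf_v,qf_{v_j})\ge2h(v,v_j)/\rho$ to $\Psi_j$. For the second, the subgradient inequality for $\gamma$ gives $\ip{\zeta}{v-v_j}\le t_j-t(v)$. Thus
\[
\Psi_j(v)\ge\frac{2h(v,v_j)}{\rho}+\eta\Bigl(\frac{t(v)}{t_j}-1-\ln\frac{t(v)}{t_j}\Bigr).
\]
Both terms are nonnegative. On $S_j$ we therefore have $h(v,v_j)\le\eta\rho/2$ and $t_j/8\le t(v)\le4t_j$. So $S_j$ is a compact convex neighbourhood of $v_j$ inside the interior of $D$, with $\Psi_j=\eta$ on its boundary. By \eqref{eq:separated}, the sets $S_j$ are disjoint.

\textbf{Step 3 (Disjoint sets of slopes).} Let
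\[
S_j^*:=\{a_j+w:\ \ip{w}{v-v_j}<\eta\text{ for all }v\in S_j\}.
\]
Take $a=a_j+w\in S_j^*$. The convex function $\Psi_j(v)-\ip{w}{v-v_j}$ vanishes at $v_j$ and is positive on the boundary of $S_j$, hence also outside $S_j$. So $\Phi-\ip{a}{\cdot}$ attains its minimum, and all its minimizers lie in $S_j$. It follows that the sets $S_j^*$ are disjoint. It also follows that $a$ is a subgradient at a point of $S_j$, so \eqref{eq:slope} and $t_j\ge\eta$ give
\begin{equation}\label{eq:slope2}
|a|\le C_d\bigl(1+\ln(1/t_j)\bigr)\qquad\text{for }a\in S_j^* .
\end{equation}
By John's theorem, there is a centred ellipsoid $\mathcal E$ such that $S_j$ contains a translate of $\mathcal E$ and $S_j-S_j\subseteq2k\mathcal E$. Then $S_j^*-a_j$ contains the interior of $\frac{\eta}{2k}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product $\vol(\mathcal E)\vol(\mathcal E^\circ)$ depends only on $k$. Hence
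\begin{equation}\label{eq:mahler}
\vol(S_j)\vol(S_j^*)\ge c_d\,\eta^k .
\end{equation}

\textbf{Step 4 (Counting).} For $i\ge0$, let $J_i=\{j:2^{-i-1}<t_j\le2^{-i}\}$. For $j\in J_i$, the set $S_j$ lies in $\{v\in D:t(v)\le4\cdot2^{-i}\}$, whose volume is at most $4k2^{-i}\vol(D)\le C_d2^{-i}$. By \eqref{eq:slope2}, the set $S_j^*$ lies in the centred ball of radius $C_d(1+i)$. Disjointness, \eqref{eq:mahler} and the Cauchy--Schwarz inequality give
\[
c_d\,\eta^{k/2}\,\#J_i\le\Bigl(\sum_{j\in J_i}\vol(S_j)\Bigr)^{1/2}\Bigl(\sum_{j\in J_i}\vol(S_j^*)\Bigr)^{1/2}\le C_d\,2^{-i/2}(1+i)^{k/2}.
\]
The right side is summable in $i$. So the number of points is at most $C_d\eta^{-k/2}\le C_d\varepsilon^{-d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shtarkov}]
First suppose that $\rho\le4/N$. In the coordinates \eqref{eq:normal}, with $\xi_1,\dots,\xi_N$ iid under $q$,
\[
\mathcal S_N(D)=\E_q\sup_{v\in D}\prod_{i\le N}(1+\ip{v}{\xi_i})\le\E_q\exp\Bigl(k\Bigl|\sum_{i\le N}\xi_i\Bigr|\Bigr)\le\sum_{\sigma\in\{\pm1\}^k}\bigl(\E_qe^{k\ip{\sigma}{\xi}}\bigr)^N .
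\]
The variable $k\ip{\sigma}{\xi}$ has mean zero, is bounded by $k^{3/2}$, and has variance at most $C_d/N$. Its exponential therefore has mean at most $1+C_d/N$, and $\mathcal S_N(D)\le C_d$.

If $\rho>4/N$, apply Lemma~\ref{lem:packing} with $\varepsilon^2=1/(N\rho)$ to a maximal separated set. This covers $D$ by at most $C_d(N\rho)^{d/2}$ sets of the form $\{\lambda\in D:h(\lambda,\lambda_j)\le1/N\}$. Each is compact and convex, and $h\le4/N$ between any two of its points. The claim follows because $\mathcal S_N$ is subadditive.
\end{proof}

\subsection{Proof of the converse in Theorem~\ref{th:sharp}}\label{app:converse}
We build a Robbins-type mixture with initial wealth comparable to $I_d(\beta)$, and show that it is still small when the boundary is first crossed.

\textbf{Step 1 (Facts about the die game).} Here $W_n(\lambda)$ is the likelihood ratio of $P_\lambda(a)=(1+\lambda_a)/(d+1)$ against the uniform distribution. With $S_n=\sum_{i\le n}X_i$, it is maximized at $\hat\lambda=(d+1)S_n/n$. Pinsker's inequality gives
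\[
W_n(\lambda)=e^{\ell_n-n\KL(\hat P_n,P_\lambda)}\le\exp\Bigl(\ell_n-\frac{n|\lambda-\hat\lambda|^2}{2(d+1)^2}\Bigr).
\]
Integrating this bound, and evaluating it at $\lambda=0$, we get
\begin{equation}\label{eq:die}
\int_\Lambda W_n(\lambda)\,d\lambda\le C_d\,n^{-d/2}e^{\ell_n},\qquad|S_n|^2\le2n\ell_n .
\end{equation}
Let $\tau=\inf\{n\ge1:\ell_n\ge\beta(n)\}$. One observation raises $\ell_n$ by at most $\ln(d+1)$. So on $\{\tau=n\}$,
\begin{equation}\label{eq:overshoot}
\ell_n\le\beta(n)+\ln(d+1)\le(d+1)\beta(n).
\end{equation}

\textbf{Step 2 (The mixture).} Let $j_0$ be the first index with $2^{j_0}\ge\beta_{j_0}$. Since $\beta_{j+1}\le\beta_j+1/4$, it exists, and $2^j\ge\beta_j$ for all $j\ge j_0$. Put $a_j=\beta_j^{d/2}e^{-\beta_j}$. Before $j_0$, successive terms of $I_d(\beta)$ grow by a factor of at least $\sqrt2e^{-1/4}>1$, and the last of them is at most $e^{1/4}a_{j_0}$. Hence
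\begin{equation}\label{eq:tail}
I_d(\beta)\le C_d\sum_{j\ge j_0}a_j .
\end{equation}
For $j\ge j_0$, let $U_j\subseteq\Lambda$ be the centred ball with squared radius $r_j^2=\beta_j/(8(d+1)2^j)$. Fix $J\ge j_0$, and define
\[
M_n:=\sum_{j=j_0}^J\frac{a_j}{\vol(U_j)}\int_{U_j}W_n(\lambda)\,d\lambda,\qquad A:=\sum_{j=j_0}^Ja_j .
\]
Under $P_\lambda$ with $\lambda\ne0$, the statistic $\ell_n$ grows linearly, whereas $\beta(n)=O(\ln n)$. So $P_\lambda(\tau<\infty)=1$. A change of measure gives $\E[M_\tau;\tau<\infty]=A$.

\textbf{Step 3 (The wealth at the crossing).} Work on $\{\tau=n\}$. If $2^{j+i}\le n<2^{j+i+1}$ with $i\ge0$, then by \eqref{eq:die} and \eqref{eq:overshoot}, the $j$th term of $M_n$ is at most
\[
C_d(2^j/n)^{d/2}e^{\beta(n)-\beta_j}\le C_d\,2^{-i/2}e^{(i+1)/4}.
\]
These terms sum to at most $C_d$.

If $2^j>n$, then $\beta(n)\le\beta_j$. On $U_j$ we then have
\[
\ln W_n(\lambda)\le r_j|S_n|\le y_j:=\tfrac12\beta_j\sqrt{n/2^j}\le\tfrac12\beta_j .
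\]
The terms with $y_j\le1/4$ sum to at most $e^{1/4}A$. If $y_j>1/4$, then $\beta_j^{-2}<4n/2^j$, and the $j$th term is at most
\[
\beta_j^{d/2}e^{-\beta_j/2}\le C_d\beta_j^{-2}\le C_d\,n/2^j .
\]
These terms also sum to at most $C_d$.

Thus $M_\tau\le C_d+2A$ on $\{\tau<\infty\}$, and Step 2 gives $\PP(\tau<\infty)\ge A/(C_d+2A)$. Letting $J\to\infty$ and using \eqref{eq:tail} proves \eqref{eq:converse}. \qed

\section{Proofs from Sections~\ref{sec:consequences} and~\ref{sec:dependent}}\label{app:consequences}
\begin{proof}[Proof of Corollary~\ref{cor:eprocess}]
Let $\bar\ell_j$ be the maximum of $\ell_n$ over $n\in[2^j,2^{j+1}]$. For every such $n$,
\[
\frac{e^{\ell_n}}{(1+\ell_n)^{d/2+2}}\le e+\sum_{i\ge1}e^{i+1}i^{-d/2-2}\,\mathbf 1\{\bar\ell_j\ge i\}.
\]
By \eqref{eq:sharpblock}, the right side has expectation at most $C_d$. Multiply by $e^{-L(2^j)}$ and sum over $j$.
\end{proof}

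\begin{proof}[Proof of Corollary~\ref{cor:bai}]
Generate an infinite iid sequence of rewards for each arm in advance. Let $Y_a$ be the variable \eqref{eq:Y} for the game that Lemma~\ref{lem:dual}(b) attaches to arm $a$. These variables are independent, and each is stochastically dominated by a standard exponential.

Fix an optimal arm $b$. Any distribution with the same expectation of $g$ as $P_a$ lies in $\mathcal L$ and has the same value as $P_a$. So for every $a\ne b$, at all times,
\[
T_{ab}\le N_a\KLinf(\hat P_a,\E_{P_a}g)+N_b\KLinf(\hat P_b,\E_{P_b}g).
\]
Recommending $a$ therefore implies $Y_a+Y_b>\gamma$, which has probability at most $(1+\gamma)e^{-\gamma}$. Sum over $a\ne b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
\textbf{Upper bound.} Use $X=g(Z)$ and the set $\Lambda$ of Lemma~\ref{lem:dual}(a). Fix $\alpha'\in(0,\alpha)$ and $s\in(0,1)$, and let
\[
\beta(n)=\frac{\ln(5/(\alpha-\alpha'))+L(n)+d\ln(8/s)}{1-s}.
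\]
With probability $\alpha'$, stop at time $1$. Otherwise, stop when $\ell_n>\beta(n)$. This test has level $\alpha$ by Theorem~\ref{th:explicit}.

Under $Q$, let $\lambda^*$ attain the dual formula for $\Delta_Q$. The increments of $\ln W_n(\lambda^*)$ have mean $\Delta_Q$, and are bounded above by a constant $b$ that does not depend on $Q$. Let $\sigma$ be the first time that this walk exceeds $\beta$, and let $T=\E_Q\min\{\sigma,m\}$ for $m\ge1$. Wald's identity and the concavity of $\beta$ give $\Delta_QT\le\beta(T)+b$. Hence, uniformly in $m$ and $Q$ as $\Delta_Q\to0$,
\[
T\le\frac{1+o(1)}{1-s}\cdot\frac{\ln\ln(1/\Delta_Q)}{\Delta_Q}.
\]
The limit for this test is thus at most $(1-\alpha')/(1-s)$. Let $\alpha'\uparrow\alpha$ and $s\downarrow0$.

\textbf{Lower bound.} We follow Farrell's argument. Choose a null distribution $P$ and a vector $u$ such that $\ip{u}{g}$ is not almost surely zero. For small $t>0$, the distribution $Q=(1+t\ip{u}{g})P$ satisfies $\Delta_Q=\KL(Q,P)>0$, by Lemma~\ref{lem:dual}(a) with $\lambda=tu$. Let $n_k=(k!)^2$. For large $k$, choose such a distribution $Q_k$ with divergence $\Delta_k=1/(kn_k)$. Then $\ln\ln(1/\Delta_k)\sim\ln k$.

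Consider any level-$\alpha$ test. We may assume that $\Delta_k\E_{Q_k}\tau=O(\ln k)$. Pinsker's inequality gives $Q_k(\tau\le n_k)\le\alpha+o(1)$, and Markov's inequality gives $Q_k(\tau>n_{k+1})\to0$. So the events $A_k=\{n_k<\tau\le n_{k+1}\}$ have $Q_k(A_k)\ge1-\alpha-o(1)$. They are disjoint, so $P(A_k)\le1/k$ for infinitely many $k$. For these $k$, Wald's identity and the data-processing inequality give
\[
\Delta_k\E_{Q_k}\tau\ge Q_k(A_k)\ln\frac1{P(A_k)}-\ln2\ge(1-\alpha-o(1))\ln k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dependent}]
Let $k=\lfloor(\ln N)/3\rfloor$, with $N$ large. Start from $S=0$ and $V=kI$, and run $k$ stages. In each stage, choose a unit vector $u$ with $u^\top V^{-1}S=0$. Put $q=u^\top V^{-1}u$ and $m=\lceil1/q\rceil$. Let the next $m$ observations be $\pm u$, with independent fair signs whose sum is $T$. Then replace $S$ by $S+Tu$, and $V$ by $V+muu^\top$. After the last stage, all observations are zero.

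Each stage multiplies $\|V\|$ by at most $3$. So the stages use at most $\operatorname{tr}V\le2k3^k\le N$ observations. By the Sherman--Morrison formula, a stage increases $\sigma^2:=S^\top V^{-1}S$ by
\[
\frac{T^2q}{1+mq}\ge\frac{T^2}{2m}.
\]
By the Paley--Zygmund inequality, this is at least $1/4$ with conditional probability at least $1/12$. Hence the final value satisfies $\sigma^2\ge k/50$ with probability tending to one.

On that event, put $a=\sqrt{k/200}\le\sigma/2$ and $\lambda=aV^{-1}S/\sigma$. Then $\lambda^\top V\lambda=a^2$, so $|\lambda|^2\le1/200$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\ln W_N(\lambda)\ge\ip{\lambda}{S}-\lambda^\top V\lambda=a\sigma-a^2\ge k/200 .
\]
This exceeds $(\ln N)/700$ for large $N$.
\end{proof}

\section{Summary of Thresholds}\label{app:table}
\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{4.1cm}p{4.1cm}p{5.9cm}@{}}
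\toprule
\textbf{Result}&\textbf{Setting}&\textbf{Anytime threshold at level $\alpha$}\\
\midrule
\citet{akj2021}&compact convex set of bets&$\ln(1/\alpha)+d\ln(n+1)+1$\\
\citet{cover1996}&simplex of bets&$\ln(1/\alpha)+\frac d2\ln(n+1)+C_d$\\
\citet{cmr2026}&bounded data, $d=1$&$O(\ln(1/\alpha)+\ln\ln n)$, plus a constant depending on the null mean\\
\midrule
Theorem~\ref{th:explicit}&every iid game&$\bigl(\ln(5/\alpha)+L(n)+d\ln(8/s)\bigr)/(1-s)$\\
Theorem~\ref{th:sharp}&every iid game&$y+\frac d2\ln y+C_d$, with $y=\ln(1/\alpha)+L(n)$\\
Proposition~\ref{prop:dependent}&martingale data, $d=2$&order $\ln n$ is necessary\\
\bottomrule
\end{tabular}
\caption{Thresholds for the best log-wealth in hindsight. The first three also hold for martingale data. Here $L(n)=(1+o(1))\ln\ln n$, and $s\in(0,1)$ is fixed in advance.}
\label{tab:summary}
\end{table}

\end{document}
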